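# ON THE FREE ENERGY FLUCTUATIONS OF ISING SPIN GLASSES ON ARBITRARY HYPERGRAPHS

Claude

*Autonomous unpublished manuscript*

We consider Ising spin glasses on arbitrary hypergraphs. The couplings are independent and centered Gaussian or, more generally, symmetric and uniformly log-concave in a two-sided sense. We prove that if each spin carries a small fraction of the total variance, then the free energy is close to a (possibly degenerate) Gaussian variable at the scale of the standard deviation of the Hamiltonian. The error bound is logarithmic and depends neither on the geometry nor on the temperature. This gives central limit theorems in total variation, ground states included, for two classes: all graphs with bounded average degree, no isolated vertex and maximal degree $o(N)$, and all models with bounded variance per spin and a nondegenerate random field. The main step is a general disorder chaos estimate. For Gaussian couplings of bounded order and large total variance, we also show that any departure from normality at this scale is described by a spin glass on boundedly many spins.

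**1. Introduction.** Let $\Sigma_N=\{-1,1\}^N$, and let $\mathcal E$ be a finite set of interactions. Each $e\in\mathcal E$ comes with a nonempty set of sites $V_e\subset\{1,\dots,N\}$, and several interactions may share the same set. Writing $\sigma_e=\prod_{i\in V_e}\sigma_i$, we study the Hamiltonian

$$(1)\qquad -H(\sigma)=\sum_{e\in\mathcal E}\beta_e\,\xi_e\,\sigma_e .$$

The $\beta_e$ are arbitrary real numbers, which include the inverse temperature. An interaction with $|V_e|=1$ is a random external field. The $\xi_e$ are independent and satisfy, for some $\kappa\ge1$:

(H) *Each $\xi_e$ has a density $e^{-U_e}$, where $U_e$ is even, of class $C^2$, and $1\le U_e''\le\kappa$.*

The case $\kappa=1$ is that of standard Gaussian couplings. We denote by $F=\log\sum_\sigma e^{-H(\sigma)}$ the free energy and by $\rho$ the Gibbs average. With $\mathcal E_i=\{e:i\in V_e\}$, set

$$(2)\qquad L^2=\sum_{e\in\mathcal E}\beta_e^2,\qquad \Delta_i=\sum_{e\in\mathcal E_i}\beta_e^2,\qquad \delta=\frac{\max_i\Delta_i}{L^2}.$$

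The Poincaré inequality gives $\operatorname{Var}F\le L^2$. We ask when the fluctuations of $F$ at the scale $L$ are Gaussian.

For the Sherrington–Kirkpatrick (SK) model at high temperature and zero field, the central limit theorem is due to Aizenman, Lebowitz and Ruelle [1]. Comets and Neveu [14] obtained it by turning the couplings into Brownian motions. The case of an external field was treated in [15]. Tindel [19] extended the Brownian method to that case by using a second motion running backward, with the stated aim of reaching more complex systems. His argument needs the overlap of two replicas to concentrate, which confines it to high temperature.

At low temperature, Chen, Dey and Panchenko [11] proved a central limit theorem for mixed even $p$-spin models in a field; see [12] for ground states. They rely on disorder chaos in the form established in [10], and hence on the Parisi formula. Outside mean field, Wehr and Aizenman [20] determined the order of the variance for lattice systems. Central limit theorems were then obtained from monotonicity for the random field Ising model [8], and from decay of correlations for monomer–dimer systems on graphs of bounded degree [17]. None of these tools is available for a spin glass on a general graph at low temperature.

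We will show that a Lindeberg condition on the spins is enough. Put

$$\varepsilon(\delta)=\frac{\log\log(16/\delta)}{\log(16/\delta)},\qquad 0<\delta\le1 .$$

Our main result, Theorem 2.6, states that every model (1) satisfying (H) obeys

$$(3)\qquad d_{TV}\Big(\frac{F-\mathbf E F}{\sqrt{\operatorname{Var}F}},\,\mathcal N(0,1)\Big)\le C\,\frac{L^2}{\operatorname{Var}F}\,\varepsilon(\delta),$$

where $C$ depends only on $\kappa$. The ground state energy satisfies the same bound. We check that the right-hand side tends to zero, at every temperature, in two situations.

- The $\beta_e$ are equal, and the interactions are the edges of any graph with bounded average degree, no isolated vertex and maximal degree $o(N)$. Expanders and lattices are both covered, and no local limit is assumed.
- The $\Delta_i$ are bounded, and each site has a random field of strength bounded below. This covers $p$-spin models with odd interactions, nonconvex multi-species models and long-range models, with any variance profile. Gaussian fields may have a nonzero mean, up to a fixed fraction less than $1$ of their standard deviation.

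Some condition on $\delta$ is needed, since the limit on the complete bipartite graph $K_{2,n}$ is not Gaussian. For Gaussian couplings of bounded order and large $L$, Theorem 3.1 describes the fluctuations with no condition on $\delta$.

The proof reads one Brownian path of couplings in both directions. Forward in time, it gives the martingale representation of $F$. Backward in time, as in [19], it is a bridge, whose noise is independent of a configuration sampled at the final time. This yields a Poincaré inequality for gauge invariant observables. Here we use an idea of Aronow and Lopatto [2], developed further in [3, 16, 21]: given a sampled configuration, the disorder is log-concave, and spin flips remove the conditioning.

The new step is an induction on the degree of polynomial test fields, Proposition 2.4, which rests on the temperature-free estimate (6). The remaining steps have precedents. Parity of Hermite expansions under gauge transformations was used in [9], the passage from small correlations to all correlations adapts an idea of [6], and the deduction of normality from chaos follows [11].

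The results have some limits. They do not cover $\pm1$ couplings or a purely deterministic field, and they do not identify the limiting variance. They give no limit law at the true scale for the zero-field SK model, where $\operatorname{Var}F$ is much smaller than $L^2$. We do not expect the rate $\varepsilon(\delta)$ to be optimal.

Section 2 deals with small $\delta$. The path is introduced in Section 2.1, the chaos estimate is proved in Section 2.2, and (3) follows in Section 2.3, with examples in Section 2.4. Section 3 treats systems with dominant spins. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\kappa$ and may vary between occurrences.

**2. Systems without a dominant spin.** In Sections 2.1–2.3 it is convenient to relax (2). There, $L>0$ and $\delta\in(0,1]$ are any numbers for which $b_e=|\beta_e|/L$ satisfies

$$(4)\qquad \sum_{e\in\mathcal E}b_e^2\le1,\qquad \sum_{e\in\mathcal E_i}b_e^2\le\delta\quad\text{for all } i .$$

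In particular, $b_e^2\le\delta$ for every $e$.

2.1. *The path and its two directions.* We first express the couplings through Gaussian variables. When $\kappa=1$, the map below is the identity.

LEMMA 2.1. *The increasing map $\varphi_e$ that sends $\mathcal N(0,1)$ to the law of $\xi_e$ is odd, and satisfies $\kappa^{-1/2}\le\varphi_e'\le1$ and $|\varphi_e''|\le\kappa$.*

PROOF. We drop the index $e$. Oddness follows from symmetry. By Caffarelli's contraction theorem ([5]; see [13] for this form), the increasing map from $e^{-V}$ to $e^{-W}$ is $\sqrt{a/b}$-Lipschitz if $V''\le a$ and $W''\ge b>0$. Applying this to $\varphi$ and to its inverse gives the bounds on $\varphi'$.

The even function $\psi=\log\varphi'$ equals $U(\varphi(z))-z^2/2$ up to a constant. Hence
$$\psi''=U'(\varphi)\varphi'\,\psi'+\big(U''(\varphi)\varphi'^2-1\big).$$
On $[0,\infty)$ we have $U'(\varphi)\varphi'\ge0$, and the last bracket is at most $\kappa$ in absolute value. So $|\psi'|$ decreases at rate at most $\kappa$ there. If $|\psi'(z)|=M$ for some $z\ge0$, then $\psi$ varies by at least $M^2/(2\kappa)$ on $[z,z+M/\kappa]$. The oscillation of $\psi$ is at most $\frac12\log\kappa$, so $M\le\kappa$. Finally, $\varphi''=\varphi'\psi'$. □

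From now on $\xi_e=\varphi_e(g_e)$, where $g$ is a standard Gaussian vector in $\mathbb R^{\mathcal E}$. Define
$$f(g)=\frac FL,\qquad x(\sigma,g)=\Big(\frac{\beta_e}{L}\,\varphi_e'(g_e)\,\sigma_e\Big)_{e\in\mathcal E}.$$
Then $|x_e|\le b_e$, $|x|\le1$ and $\nabla f=\rho(x)$.

Let $B$ be a Brownian motion in $\mathbb R^{\mathcal E}$ with filtration $(\mathcal F_t)$, and take $g=B_1$. Given the whole path, draw $\sigma$ from the Gibbs measure with disorder $B_1$. The symbols $\mathbf E$ and $\operatorname{Var}$ refer to the joint law of $(\sigma,B)$. With $X=x(\sigma,B_1)$, set
$$m_t=\mathbf E[X\mid\mathcal F_t],\qquad S_t=\mathbf E[XX^{\mathsf T}\mid\mathcal F_t],\qquad D_t=S_t-m_tm_t^{\mathsf T}.$$
For $t<1$ these are smooth functions of $z=B_t$, with bounded derivatives. The matrix $D_t$ is positive semidefinite and has trace at most $1$. The Jacobian $K_t=\nabla m_t$ is symmetric, because $m_t$ is a gradient.

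LEMMA 2.2. *Let $0<t\le1/2$. At every point $z$, and for all $w\in\mathbb R^{\mathcal E}$ and $e\in\mathcal E$,*

$$(5)\qquad |K_tw|^2\le2\langle w,D_tw\rangle,$$

$$(6)\qquad \|\partial_eD_t\|_{\mathrm{op}}\le C\,b_e .$$

PROOF. Differentiating the heat kernel gives, for a unit vector $u$,
$$\langle u,K_tw\rangle=\frac1{1-t}\,\mathbf E\big[\langle X-m_t,w\rangle\langle B_1-B_t,u\rangle\,\big|\,B_t=z\big].$$
The Cauchy–Schwarz inequality then yields (5). In particular $|\partial_em_t|\le\sqrt2\,b_e$, so it suffices to prove (6) with $S_t$ in place of $D_t$.

Fix a unit vector $w$, let $a=\langle x,w\rangle$, and write $\bar h=h-\rho(h)$. For a smooth function $h(\sigma,g)$ and a direction $u$,
$$\partial_u\rho(h)=\rho(\partial_uh)+L\,\rho\big(h\,\overline{\langle x,u\rangle}\big).$$
By Lemma 2.1, $|\partial_ea|\le\kappa b_e$, $|\partial_wx_e|\le\kappa b_e$ and $|\partial_wa|\le\kappa$. Let $\chi=L\rho(\bar a^2)\ge0$. Three applications of the differentiation rule give
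$$\begin{aligned}
\partial_e\rho(a^2)&=2\rho(a\,\partial_ea)+L\rho(\bar a^2\bar x_e)+2\rho(a)\,L\rho(\bar a\bar x_e),\\
L\rho(\bar a\bar x_e)&=\partial_w\rho(x_e)-\rho(\partial_wx_e),\\
\partial_w\rho(a)&=\chi+\rho(\partial_wa).
\end{aligned}$$
We also have $|L\rho(\bar a^2\bar x_e)|\le2b_e\chi$ and
$$\rho(a)\,\partial_w\rho(x_e)=\partial_w\big(\rho(a)\rho(x_e)\big)-\rho(x_e)\,\partial_w\rho(a).$$
Combining these relations, we get
$$\big|\partial_e\rho(a^2)-2\,\partial_w\big(\rho(a)\rho(x_e)\big)\big|\le b_e\,(4\chi+6\kappa).$$

Let $P$ denote the average over $g=z+\sqrt{1-t}\,\eta$, with $\eta$ standard Gaussian. Integration by parts gives $|P\partial_wh|\le\sqrt2\sup|h|$. Taking $h=\rho(a)$ shows that $P\chi\le\sqrt2+\kappa$. Taking $h=\rho(a)\rho(x_e)$ then shows that
$$|\langle w,\partial_eS_t\,w\rangle|=|P\,\partial_e\rho(a^2)|\le Cb_e .$$
Since $\partial_eS_t$ is symmetric and $w$ is arbitrary, (6) follows. □

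We now turn to the gauge symmetry. An element $\tau\in\Sigma_N$ acts on configurations by coordinatewise multiplication, and on $\mathbb R^{\mathcal E}$ by $(\tau z)_e=\tau_ez_e$. As the $\varphi_e$ are odd, $(\tau\sigma,\tau B)$ has the same law as $(\sigma,B)$, and

$$(7)\qquad x(\tau\sigma,\tau g)=\tau x(\sigma,g),\qquad m_t(\tau z)=\tau m_t(z),\qquad D_t(\tau z)=\tau D_t(z)\tau .$$

The next lemma places the argument of [2] on the reversed path.

LEMMA 2.3. *Let $\Phi(\sigma,z,g)$ be $C^1$ in $(z,g)$, with $\Phi$ and its gradient of polynomial growth. Suppose that $\Phi(\tau\sigma,\tau z,\tau g)=\Phi(\sigma,z,g)$ for all $\tau$. Then, for $0<t<1$,*
$$\operatorname{Var}\Phi(\sigma,B_t,B_1)\le2\kappa\,\mathbf E\big[t|\nabla_z\Phi|^2+|\nabla_g\Phi|^2\big].$$

PROOF. Given $\sigma$, the vector $\xi$ has a density proportional to
$$\exp\Big(-\sum_eU_e(\xi_e)+\sum_e\beta_e\xi_e\sigma_e-F(\xi)\Big).$$
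Since $F$ is convex in $\xi$, minus the logarithm of this density has Hessian at least the identity. By the Brascamp–Lieb inequality [4], such a law satisfies the Poincaré inequality with constant $1$. By Lemma 2.1, the law of $B_1$ given $\sigma$ satisfies it with constant $\kappa$.

Seen backward from time $1$, the path is a Brownian bridge. Thus $B_t=tB_1+\sqrt{t(1-t)}\,\eta$, where $\eta$ is standard Gaussian and independent of $(\sigma,B_1)$. Tensorization gives
$$\operatorname{Var}(\Phi\mid\sigma)\le\mathbf E\big[\kappa|t\nabla_z\Phi+\nabla_g\Phi|^2+t(1-t)|\nabla_z\Phi|^2\,\big|\,\sigma\big].$$
The integrand is at most $2\kappa(t|\nabla_z\Phi|^2+|\nabla_g\Phi|^2)$. Finally, $\Sigma_N$ acts transitively on itself and $\Phi$ is invariant, so $\mathbf E[\Phi\mid\sigma]$ is constant. □

2.2. *Concentration of the overlap along the path.* The argument has three stages.

(i) For small $t$, the matrix $D_t$ is small when tested on polynomial vector fields.

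(ii) For small $t$, the overlap of two systems that separate at time $t$ therefore concentrates.

(iii) Analyticity in $t$ carries this to every $t<1$.

Let $t_0=1/(16\kappa)$ and fix $t\in(0,t_0]$. For $v:\mathbb R^{\mathcal E}\to\mathbb R^{\mathcal E}$, set
$$\|v\|^2=\mathbf E|v(B_t)|^2,\qquad Q(v)=\mathbf E\langle v(B_t),D_tv(B_t)\rangle=\mathbf E\langle X-m_t,v(B_t)\rangle^2 .$$
Then $Q^{1/2}$ is a seminorm and $Q(v)\le\|v\|^2$. Let $\mathcal P_r$ be the space of fields whose coordinates are polynomials of degree at most $r$. The Hermite expansion shows that

$$(8)\qquad t\sum_e\|\partial_ev\|^2\le r\|v\|^2,\qquad v\in\mathcal P_r .$$

PROPOSITION 2.4. *For $0<t\le t_0$, $r\ge0$ and $v\in\mathcal P_r$,*
$$Q(v)\le C\,(8\kappa)^r\,(r+1)!\,\sqrt\delta\;\|v\|^2 .$$

PROOF. Let $\lambda_r$ be the supremum of $Q(v)/\|v\|^2$ over $\mathcal P_r\setminus\{0\}$, and let $\lambda_{-1}=0$. The claim follows by induction from

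$$(9)\qquad \lambda_r\le8\kappa r\,\lambda_{r-1}+C\sqrt\delta .$$

Let $\tau^i\in\Sigma_N$ be the flip of spin $i$, and put $(T_iv)(z)=\tau^iv(\tau^iz)$. The $T_i$ are commuting involutions of $\mathcal P_r$. They preserve $\|\cdot\|$ and, by (7), they preserve $Q$. Their joint eigenspaces are therefore orthogonal for both quadratic forms. So it is enough to bound $Q(v)$ when $T_iv=\pm v$ for each $i$.

CASE 1: *$T_iv=v$ for every $i$.* The function $\Phi=\langle x(\sigma,g)-m_t(z),v(z)\rangle$ is gauge invariant, has mean zero and has variance $Q(v)$. Its derivatives satisfy
$$\partial_{z_e}\Phi=\langle x-m_t,\partial_ev\rangle-(K_tv)_e,\qquad |\partial_{g_e}\Phi|\le\kappa b_e|v_e| .$$
Lemma 2.3 and (5) give
$$Q(v)\le4\kappa t\sum_eQ(\partial_ev)+8\kappa t\,Q(v)+2\kappa^3\delta\|v\|^2 .$$
Now $8\kappa t\le1/2$ and $\partial_ev\in\mathcal P_{r-1}$. Using (8), we obtain
$$Q(v)\le(8\kappa r\lambda_{r-1}+4\kappa^3\delta)\|v\|^2.$$

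CASE 2: *$T_iv=-v$ for some $i$.* Write $v=v'+v''$, where $v''$ keeps the coordinates in $\mathcal E_i$ and $v'$ keeps the others. By (4), $Q(v'')\le\mathbf E\langle X,v''\rangle^2\le\delta\|v\|^2$. Hence
$$Q(v)\le Q(v')+3\sqrt\delta\,\|v\|^2 .$$

Each coordinate of $v'$ changes sign when all the variables $z_e$, $e\in\mathcal E_i$, change sign. So every term in the Hermite expansion of $v'$ has some degree $k\ge1$ in these variables. Let $\partial_e^*=z_e/t-\partial_e$ be the adjoint of $\partial_e$ for the law of $B_t$. The operator $\sum_{e\in\mathcal E_i}\partial_e^*\partial_e$ multiplies such a term by $k/t$. Consequently, there is $u\in\mathcal P_r$ with
$$v'=\sum_{e\in\mathcal E_i}\partial_e^*\partial_eu,\qquad\sum_{e\in\mathcal E_i}\|\partial_eu\|^2\le t\|v\|^2 .$$
We integrate by parts, and then use (6), (8), (4) and the Cauchy–Schwarz inequality:
$$\begin{aligned}
Q(v')&=\sum_{e\in\mathcal E_i}\mathbf E\langle\partial_eu,D_t\,\partial_ev'\rangle+\sum_{e\in\mathcal E_i}\mathbf E\langle\partial_eu,(\partial_eD_t)v'\rangle\\
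&\le\lambda_{r-1}\sum_{e\in\mathcal E_i}\|\partial_eu\|\,\|\partial_ev'\|+C\|v\|\sum_{e\in\mathcal E_i}b_e\|\partial_eu\|\\
&\le\big(\sqrt r\,\lambda_{r-1}+C\sqrt\delta\big)\|v\|^2 .
\end{aligned}$$
This proves (9) in both cases. □

Consider now a second model with the same interactions and the same laws for the $\xi_e$, but with coefficients $\tilde\beta_e$. Assume that it satisfies (4) with some $\tilde L$ and the same $\delta$. Its quantities carry a tilde.

For $t\in[0,1]$, let $\tilde B$ be a Brownian motion that equals $B$ up to time $t$ and has independent increments afterward. Given both paths, draw $\sigma$ and $\tilde\sigma$ independently from the two Gibbs measures, with disorders $B_1$ and $\tilde B_1$. For a deterministic matrix $M$ with $\|M\|_{\mathrm{op}}\le1$, define
$$R_t=\langle X,M\tilde X\rangle .$$

For two copies of one Gaussian model and $M=\mathrm{Id}$, this is the usual interaction overlap $L^{-2}\sum_e\beta_e^2\sigma_e\tilde\sigma_e$ at disorder correlation $t$. If every site has a Gaussian field of the same strength, projecting onto the field terms gives a multiple of the spin overlap.

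THEOREM 2.5. *If both models satisfy* (H) *and* (4), *then for all $t\in[0,1]$,*
$$\operatorname{Var}R_t\le C\exp\Big(-\frac{c\,(1-t)}{\varepsilon(\delta)}\Big).$$

PROOF. We write $\varepsilon=\varepsilon(\delta)$ and $\ell=\log(16/\delta)$, so that $1/\varepsilon=\ell/\log\ell\le\ell$.

STEP 1. Let $0<t\le t_0$. Let $Y(g)$ be a vector or a matrix with rows indexed by $\mathcal E$ and Hilbert–Schmidt norm at most $1$. Put $Y_t=\mathbf E[Y(B_1)\mid\mathcal F_t]$. The Hermite component of degree $k$ of $Y_t$ has squared norm $t^k$ times that of $Y$. So $Y_t$ lies within $t^{(r+1)/2}\le4^{-r-1}$ of its projection on polynomials of degree at most $r$. Applying Proposition 2.4 to the columns of this projection gives
$$\big(\mathbf E\operatorname{tr}(Y_t^{\mathsf T}D_tY_t)\big)^{1/2}\le\big(C(8\kappa)^r(r+1)!\sqrt\delta\big)^{1/2}+4^{-r-1}.$$
Take $r=\lfloor c_1/\varepsilon\rfloor$ with $c_1=1/(4+4\log(16\kappa))$. Then
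$$\log\big((8\kappa)^r(r+1)!\big)\le r\log(16\kappa\ell)\le\ell/4 .$$
Since $\sqrt\delta=4e^{-\ell/2}$, we obtain

$$(10)\qquad \big(\mathbf E\operatorname{tr}(Y_t^{\mathsf T}D_tY_t)\big)^{1/2}\le\theta,\qquad\theta=Ce^{-c/\varepsilon}.$$

The same bound holds with $\tilde D_t$ in place of $D_t$.

STEP 2. We keep $0<t\le t_0$. Given $\mathcal F_t$, the vectors $X$ and $\tilde X$ are independent. Therefore
$$\operatorname{Var}R_t=\mathbf E\operatorname{tr}(D_tM\tilde S_tM^{\mathsf T})+\tilde Q(M^{\mathsf T}m_t)+\operatorname{Var}\langle m_t,M\tilde m_t\rangle .$$
For the first term, take $Y=M\tilde\rho(\tilde x\tilde x^{\mathsf T})M^{\mathsf T}$. Since
$$\operatorname{tr}(D_tY_t)\le(\operatorname{tr}D_t)^{1/2}\big(\operatorname{tr}(Y_t^{\mathsf T}D_tY_t)\big)^{1/2},$$
this term is at most $\theta$ by (10). The second term is at most $\theta^2$, again by (10). For the third, the Gaussian Poincaré inequality and (5) give the bound
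$$t\,\mathbf E|K_tM\tilde m_t+\tilde K_tM^{\mathsf T}m_t|^2\le4t\big(Q(M\tilde m_t)+\tilde Q(M^{\mathsf T}m_t)\big)\le\theta^2 .$$
As $\operatorname{Var}R_t\le1$ in any case, it follows that $\operatorname{Var}R_t\le3\theta$ on $(0,t_0]$.

STEP 3. Both $\mathbf ER_t$ and $\mathbf ER_t^2$ have the form $\mathbf E\langle Y(B_1),\tilde Y(\tilde B_1)\rangle$, where $Y$ and $\tilde Y$ do not depend on $t$ and have norm at most $1$. For the first moment, take $\rho(x)$ and $M\tilde\rho(\tilde x)$. For the second, take $\rho(xx^{\mathsf T})$ and $M\tilde\rho(\tilde x\tilde x^{\mathsf T})M^{\mathsf T}$.

By the Hermite expansion, such an expectation equals $\sum_ka_kt^k$ with $\sum_k|a_k|\le1$. Thus $V(t)=\operatorname{Var}R_t$ extends to a holomorphic function on the unit disc, bounded by $2$. By Step 2 and continuity, $|V|\le3\theta$ on $[0,t_0]$.

Let $\omega$ be the harmonic function on the disc slit along $[0,t_0]$, with boundary values $1$ on the slit and $0$ on the circle. Since $\log|V|$ is subharmonic,
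$$|V|\le(3\theta)^\omega\,2^{1-\omega}.$$
Let $c_0>0$ be the minimum of $\omega$ on $\{|\zeta|=1/2\}$; it depends only on $t_0$. The maximum principle gives $\omega\ge c_0$ for $|\zeta|\le1/2$, and $\omega(\zeta)\ge c_0\log(1/|\zeta|)/\log2$ for $1/2\le|\zeta|<1$. Hence $\omega(t)\ge c_0(1-t)$ on $(t_0,1)$, and the theorem follows. □

2.3. *Gaussian approximation of the free energy.* Let $W_1$ denote the Wasserstein distance of order $1$.

THEOREM 2.6. *Assume* (H) *and* (4).

(a) *If $s^2=\operatorname{Var}F/L^2$ is positive, then*
$$d_{TV}\Big(\frac{F-\mathbf EF}{L},\mathcal N(0,s^2)\Big)\le\frac{C\varepsilon(\delta)}{s^2},\qquad W_1\Big(\frac{F-\mathbf EF}{L},\mathcal N(0,s^2)\Big)\le C\sqrt{\varepsilon(\delta)} .$$
*The same holds with $F$ replaced throughout by $\max_\sigma(-H(\sigma))$.*

(b) *Let $F_1,\dots,F_k$ be the free energies of models built on the same $\xi$, which satisfy* (4) *with normalizations $L_1,\dots,L_k$ and a common $\delta$. For $u\in\mathbb R^k$, put $Y=\sum_ju_j(F_j-\mathbf EF_j)/L_j$. Then*
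$$\big|\mathbf Ee^{\mathrm iY}-e^{-\operatorname{Var}(Y)/2}\big|\le C\Big(\sum_j|u_j|\Big)^2\varepsilon(\delta).$$

PROOF. Take $Y$ as in (b), and let $n_t=\sum_ju_jm_t^j$, where $m^j$ is the martingale of the $j$th model. Itô's formula gives $Y=\int_0^1\langle n_t,dB_t\rangle$. If $\psi$ is $C^1$ with bounded derivative, then $\psi(Y)-\mathbf E\psi(Y)$ has a similar representation, with integrand $\mathbf E[\psi'(Y)n_1\mid\mathcal F_t]$. By the Itô isometry,

$$(11)\qquad \mathbf E[Y\psi(Y)]=\mathbf E[\Gamma\psi'(Y)],\qquad\Gamma=\int_0^1\langle n_1,n_t\rangle\,dt .$$

In particular, $\mathbf E\Gamma=\operatorname{Var}Y$. Moreover $\langle m^j_1,m^l_t\rangle=\mathbf E[R_t\mid B]$, where $R_t$ is the overlap of the models $j$ and $l$ with $M=\mathrm{Id}$. Theorem 2.5 and Minkowski's inequality yield

$$(12)\qquad \mathbf E|\Gamma-\operatorname{Var}Y|\le C\Big(\sum_j|u_j|\Big)^2\int_0^1e^{-c(1-t)/\varepsilon(\delta)}dt\le C\Big(\sum_j|u_j|\Big)^2\varepsilon(\delta).$$

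For (b), let $\phi(y)=\mathbf Ee^{\mathrm iyY}$. By (11),
$$|\phi'(y)+y\operatorname{Var}(Y)\phi(y)|\le|y|\,\mathbf E|\Gamma-\operatorname{Var}Y| .$$
Multiply by $e^{y^2\operatorname{Var}(Y)/2}$, integrate over $[0,1]$ and use (12).

For (a), take $k=1$ and $u_1=1$. By Stein's method [7, 18], identity (11) implies
$$d_{TV}\big(Y,\mathcal N(0,s^2)\big)\le\frac{2\,\mathbf E|\Gamma-s^2|}{s^2},\qquad W_1\big(Y,\mathcal N(0,s^2)\big)\le\frac{\mathbf E|\Gamma-s^2|}{s}.$$
The first bound in (a) now follows from (12). The Wasserstein distance is also at most $2s$, and the geometric mean of its two bounds gives the second.

Finally, multiply $L$ and all the $\beta_e$ by $\gamma>0$. This leaves (4) unchanged. The new free energy, divided by $\gamma$, is within $N\log2/\gamma$ of $\max_\sigma(-H(\sigma))$. Let $\gamma\to\infty$. The mean and the variance converge, and both distances are lower semicontinuous under weak convergence. □

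Part (b) applies to one model at several temperatures. Since the sets $V_e$ may be repeated, it also applies to Brownian couplings and fields observed at finitely many times, whichever way each of them runs.

2.4. *Two families of examples.* We return to the values of $L$ and $\delta$ in (2). To use (3) we need a lower bound on the variance, which we prove in the manner of [20]. For $a\in(0,1]$, call $e$ *$a$-strong* if $\beta_e^2\ge a\max(1,\Delta_i)$ for some $i\in V_e$.

LEMMA 2.7. *Under* (H), *there is $c(a,\kappa)>0$ such that*
$$\operatorname{Var}F\ge c(a,\kappa)\sum_{e\ a\text{-strong}}\beta_e^2 .$$

PROOF. By independence, $\operatorname{Var}F\ge\sum_e\operatorname{Var}\mathbf E[F\mid\xi_e]$. Fix an $a$-strong $e$ and a corresponding site $i$. Let $Z^\pm$ be the partition function with $e$ deleted, restricted to $\{\sigma_e=\pm1\}$, and let $h=\frac12\log(Z^+/Z^-)$. Then
$$\mathbf E[F\mid\xi_e]=G(\beta_e\xi_e)+\text{const},\qquad G(y)=\mathbf E\log\cosh(y+h).$$

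Changing the sign of all the couplings in $\mathcal E_i$ exchanges $Z^+$ and $Z^-$. So $h$ is symmetric given the other couplings. Also $|\partial h/\partial\xi_{e'}|\le|\beta_{e'}|$. The Poincaré inequality in the couplings of $\mathcal E_i$ then gives $\mathbf Eh^2\le\Delta_i\le\beta_e^2/a$.

Put $y_0=4|\beta_e|/\sqrt a\ge4$, so that $\mathbf P(|h|>y_0/2)\le1/4$. The function $G$ is even and convex, and for $y\ge y_0$,
$$G'(y)\ge\tfrac34\tanh2-\tfrac14\ge\tfrac25 .$$
Hence $G(y)-G(y')\ge2y_0/5$ whenever $|y|\ge2y_0$ and $|y'|\le y_0$. By Lemma 2.1, the events $\{|\xi_e|\ge8/\sqrt a\}$ and $\{|\xi_e|\le4/\sqrt a\}$ have probabilities bounded below in terms of $a$ and $\kappa$. It follows that $\operatorname{Var}G(\beta_e\xi_e)\ge c(a,\kappa)\beta_e^2$. □

COROLLARY 2.8. *Assume* (H), *and fix $\beta_0>0$ and $A\ge1$. Let $d$ denote the left-hand side of* (3). *In the following bounds, $C$ depends only on $\kappa$, $\beta_0$ and $A$.*

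(a) *Let $\mathcal E$ be the edge set of a graph with $N$ vertices, none of them isolated, at most $AN$ edges and maximal degree $d_{\max}$. If $\beta_e=\beta\ge\beta_0$ for all $e$, then $d\le C\varepsilon(d_{\max}/|\mathcal E|)$. This tends to zero if $d_{\max}=o(N)$.*

(b) *Let the interactions be arbitrary and $N\ge3$. Suppose that for some $\beta\ge\beta_0$, every site $i$ has a one-body interaction with coefficient at least $\beta$, and $\Delta_i\le A\beta^2$. Then $d\le C\log\log N/\log N$.*

*Both bounds also hold for the ground state energy.*

PROOF. In (a), at least $N/2$ vertices have degree at most $4A$. They meet at least $N/4$ edges, and these edges are $a$-strong for $a=\min(\beta_0^2,1/(4A))$. Moreover $L^2\le A\beta^2N$ and $\delta=d_{\max}/|\mathcal E|\le2d_{\max}/N$.

In (b), the $N$ one-body interactions are $a$-strong for $a=\min(\beta_0^2,1/A)$. Moreover $\beta^2N\le L^2\le A\beta^2N$ and $\delta\le A/N$.

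In both cases Lemma 2.7 bounds $L^2/\operatorname{Var}F$ uniformly in $\beta\ge\beta_0$, and therefore also in the zero temperature limit. We conclude by Theorem 2.6(a). □

REMARK 2.9. Fields with a nonzero mean can be included. Add to (1) the term $\sum_i(h_i+s_i\eta_i)\sigma_i$, where the $\eta_i$ are independent standard Gaussian variables, $s_i>0$, and $|h_i|\le\vartheta s_i$ for some $\vartheta<1$.

Apply a gauge transformation by an independent uniform $\tau\in\Sigma_N$. The free energy is unchanged. The $\xi_e$ keep their law and are independent of the new fields. These fields are independent, with densities proportional to $e^{-y^2/(2s_i^2)}\cosh(h_iy/s_i^2)$. Minus the logarithm of this density has second derivative in $[(1-\vartheta^2)s_i^{-2},s_i^{-2}]$.

The new fields are therefore one-body interactions with coefficients $s_i(1-\vartheta^2)^{-1/2}$, and they satisfy (H) with constant $(1-\vartheta^2)^{-1}$. Theorem 2.6(a) and Corollary 2.8(b) apply with these coefficients.

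**3. Systems with dominant spins.** In this section the couplings are standard Gaussian, $L$ is given by (2), and nothing is assumed about $\delta$.

3.1. *Statement of the result.* Consider the graph $K_{2,n}$ with $\beta_e=\beta>0$, for which $\delta=1/2$. Let $g_i$ and $g_i'$ be the two couplings at the $i$th vertex of the large side. Up to an additive constant,
$$F=\log(e^{W_+}+e^{W_-}),\qquad W_\pm=\sum_{i\le n}\log\cosh\beta(g_i\pm g_i').$$
The variables $W_+$ and $W_-$ are independent. So $(F-\mathbf EF)/L$ converges to the centered maximum of two independent Gaussian variables, although each single coupling is negligible. The next theorem shows that, for interactions of bounded order, this is the only mechanism that produces non-Gaussian fluctuations at the scale $L$.

THEOREM 3.1. *For all $p\ge1$ and $\eta\in(0,1)$ there is an integer $k=k(p,\eta)$ with the following property. Take any model* (1) *with standard Gaussian couplings, $|V_e|\le p$ for all $e$, and $L\ge k$. Then there are $n\le k$ and real numbers $(c_I)_{I\subset\{1,\dots,n\}}$ such that*
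$$W_1\Big(\frac{F-\mathbf EF}{L},\,Y-\mathbf EY\Big)\le\eta,\qquad Y=\max_{\tau\in\Sigma_n}\sum_{I\subset\{1,\dots,n\}}c_I\,\zeta_I\prod_{i\in I}\tau_i ,$$
*where the $\zeta_I$ are independent standard Gaussian variables.*

The term $I=\varnothing$ is a Gaussian summand. The rest of $Y$ is the ground state energy of an independent spin glass on $n$ spins.

3.2. *Proof of the reduction.* We need to know that deleting interactions of small total variance has little effect on the fluctuations.

LEMMA 3.2. *Let $F'$ be the free energy after deletion of a set $\mathcal E'\subset\mathcal E$. Then $\operatorname{Var}(F-F')\le2\sum_{e\in\mathcal E'}\beta_e^2$.*

PROOF. Multiply the coefficients in $\mathcal E'$ by $y\in[0,1]$, and let $\rho_y$ be the resulting Gibbs average. Then $F-F'=\int_0^1\rho_y(\Phi)\,dy$, with $\Phi=\sum_{e\in\mathcal E'}\beta_eg_e\sigma_e$. This function is gauge invariant. Lemma 2.3, applied to the model with parameter $y$, gives
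$$\operatorname{Var}\rho_y(\Phi)\le\operatorname{Var}\Phi\le2\sum_{e\in\mathcal E'}\beta_e^2 .$$
Minkowski's inequality completes the proof. □

PROOF OF THEOREM 3.1. Let $J=\lceil32p/\eta^2\rceil$. We use integers $0=k_0<k_1<\dots<k_J$, with $k_1\ge p$, which depend only on $p$ and $\eta$ and are chosen in Step 2. Adding free spins only shifts $F$ by a constant, so we may assume $N>k_J$.

STEP 1. Label the sites so that $\Delta_1\ge\Delta_2\ge\cdots$. Since $\sum_i\Delta_i\le pL^2$, we have $\Delta_i\le pL^2/i$, and there is $j<J$ with
$$\sum_{k_j<i\le k_{j+1}}\Delta_i\le pL^2/J .$$
Delete every interaction that meets a site $i$ with $k_j<i\le k_{j+1}$, and call $F'$ the new free energy. By Lemma 3.2, $F-F'$ has standard deviation at most $\eta L/4$.

STEP 2. Let $n=k_j$. For $\tau\in\Sigma_n$, let $F_\tau$ be the free energy of the new model with its first $n$ spins fixed to $\tau$. It is the sum of two terms.

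The first term comes from the interactions contained in $\{1,\dots,n\}$, and is a Gaussian process in $\tau$. The second is the free energy of a model (1) on the remaining sites, with coefficients $\pm\beta_e$ and sets $V_e\setminus\{1,\dots,n\}$. That model satisfies (4) with the same $L$ and with $\delta=p/k_{j+1}$. The two terms use disjoint sets of couplings, so they are independent as processes.

Let $W=((F_\tau-\mathbf EF_\tau)/L)_{\tau\in\Sigma_n}$, and let $W'$ be a centered Gaussian vector with the same covariance. By Theorem 2.6(b), their characteristic functions at $u$ differ by at most
$$C\Big(\sum_\tau|u_\tau|\Big)^2\varepsilon(p/k_{j+1}).$$
All coordinates have mean zero and variance at most $1$. In a fixed dimension, such laws form a compact set for $W_1$, and characteristic functions are continuous on this set and separate its points. Hence, if $k_{j+1}$ is large enough in terms of $k_j$, $p$ and $\eta$, there is a coupling with
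$$\mathbf E\max_\tau|W_\tau-W'_\tau|\le\eta/8 .$$
We choose the integers $k_j$ recursively so that this holds for every $j<J$.

STEP 3. By gauge symmetry, $(F_{\tau\tau'})_\tau$ has the same law as $(F_\tau)_\tau$ for each $\tau'\in\Sigma_n$. So $\mathbf EF_\tau$ does not depend on $\tau$, and the covariance of $W'$ is invariant under translations of $\Sigma_n$. The Fourier–Walsh coefficients of $W'$ are therefore independent. This means that $Y=\max_\tau W'_\tau$ has the form stated in the theorem.

Finally, $0\le F'-\max_\tau F_\tau\le n\log2$. Collecting the three errors after centering, we find
$$W_1\Big(\frac{F-\mathbf EF}{L},\,Y-\mathbf EY\Big)\le\frac\eta4+\frac{n\log2}{L}+\frac\eta4 .$$
The choice $k=\lceil2k_J/\eta\rceil$ completes the proof. □
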